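# Masking Twice: A Short Proof that MaskIt Privacy Is Monotone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MaskIt, a system of Götz, Nath, and Gehrke, protects a stream of user contexts by suppressing some of its entries. Its probabilistic check suppresses entries using independent coins whose biases depend on the context and the time. The search for good biases rests on a monotonicity theorem: raising the suppression probabilities of a $\delta$-private check keeps it $\delta$-private.

We prove this theorem with one construction and one inequality. The proof works for every distribution on streams of fixed length over a finite set of contexts, provided the adversary knows that distribution. We also give a self-contained proof that MaskIt's simulatable check is private for Markov streams.

## Categories and Subject Descriptors

G.3 [**PROBABILITY AND STATISTICS**]: Markov processes

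## General Terms

Security, Theory

## 1. INTRODUCTION

A phone that reports its owner's context to applications can hide a visit to a clinic by staying silent. But silence carries information too. If the phone is silent only at the clinic, then an observer who knows this rule learns of every visit. MaskIt [3] therefore also suppresses harmless contexts, often enough that no output raises the observer's belief in a sensitive context by more than $\delta$.

To choose its suppression probabilities, MaskIt searches a large grid of candidates. It prunes the grid using Theorem 1 of [3], which says that a private choice stays private when its probabilities are raised. This needs proof, because suppressing the clinic more often makes silence *more* suspicious. The proof in [3] raises one probability at a time and follows the effect on each output. Whenever a belief goes up, it finds another output that was already at least as revealing.

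We ask a different question: *could the observer have done the extra suppression himself?* He could, since he sees every context that remains to be suppressed. Discarding part of what he has seen only averages beliefs that he could already have held, and an average of numbers below a threshold stays below it. The principle behind this is classical (see Section 6). Our contribution is to show that it replaces the whole calculation in [3].

The paper contains the following.

- We prove the monotonicity theorem in full, including suppression probabilities 0 and 1, and without its Markov assumption (Section 3).
- We prove the privacy of the simulatable check for Markov streams, which is the other theorem proved in the appendix of [3]. We include the belief formula whose proof is deferred there (Section 4).
- We compare the old and new arguments (Section 5).

No proof below relies on a cited result. We first fix the model.

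## 2. PROBLEM STATEMENT

The model is that of [3].

**User Model.** The user produces a random stream $\vec X=(X_1,\dots,X_T)$ over contexts $C=\{c_1,\dots,c_n\}$. A subset $S\subseteq C$ is sensitive. In Section 3 the distribution of $\vec X$ is arbitrary. In Section 4 it is a Markov chain, whose transitions may vary with time. We discard streams of probability zero.

**System Model.** At time $t$ the system outputs $O_t\in\{X_t,\perp\}$, where $\perp$ marks a suppression. We write $\vec O=(O_1,\dots,O_T)$.

**Adversary Model.** The adversary knows the system and the distribution of $\vec X$. He sees $\vec O$ and updates his beliefs by conditioning. Probabilities are taken over the stream and the system's coins.

**Privacy.** Fix $\delta\ge 0$.

DEFINITION 1 ([3]). *A system preserves $\delta$-privacy if*
$$\Pr[X_t=s\mid \vec O=\vec o]-\Pr[X_t=s]\le\delta$$
*for every time $t$, every $s\in S$, and every output $\vec o$ of positive probability.*

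Write $\theta_{t,s}=\Pr[X_t=s]+\delta$. Clearing the denominator gives the equivalent condition
$$\Pr[X_t=s,\ \vec O=\vec o]\ \le\ \theta_{t,s}\Pr[\vec O=\vec o]\qquad\text{for all } t,\ s\in S,\ \vec o. \tag{1}$$
Outputs of probability zero may be included here, because for them both sides vanish.

## 3. PROBABILISTIC PRIVACY CHECK

The probabilistic check is given by a vector $\vec p$ with entries $p_i^t\in[0,1]$. When $X_t=c_i$, it tosses a fresh coin and suppresses with probability $p_i^t$. We say that $\vec p$ preserves $\delta$-privacy if this system does.

EXAMPLE 1. We start from the first example of [3]. Let $T=1$ and $\delta=1/4$, with two equally likely contexts, a sensitive $s$ and a harmless $y$. Take $(p_s,p_y)=(1,1/3)$. The output $\perp$ has probability $2/3$ and gives belief $3/4$ in $s$. The output $y$ has probability $1/3$ and gives belief $0$.

Now erase a released $y$ with probability $1/2$. The combined effect is that of the vector $(1,2/3)$. The belief after seeing $\perp$ becomes the average of $3/4$ and $0$ with weights proportional to $2/3$ and $1/6$, namely $3/5$.

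### 3.1 Monotonicity

DEFINITION 2. *We write $\vec p\preceq\vec q$ if $p_i^t\le q_i^t$ for all $i$ and $t$.*

For Markov chains, the following is Theorem 1 of [3].

THEOREM 1. *Let $\vec X$ have any distribution on $C^T$. If $\vec p$ preserves $\delta$-privacy and $\vec p\preceq\vec q$, then $\vec q$ preserves $\delta$-privacy.*

PROOF. Since $0\le 1-q_i^t\le 1-p_i^t$, we can choose $r_i^t\in[0,1]$ with
$$(1-p_i^t)\,r_i^t=1-q_i^t .$$
Let $\vec O$ be the output under $\vec p$. Mask it a second time with fresh independent coins: keep a released $c_i$ at time $t$ with probability $r_i^t$, and write $\perp$ everywhere else. Call the result $\vec O'$. Given $\vec X$, the positions are treated independently, and $c_i$ at time $t$ survives both rounds with probability $1-q_i^t$. So the two rounds together are the check with vector $\vec q$.

The second round reads only $\vec O$. Hence the probability $K(\vec o,\vec o\,')\ge 0$ that it turns $\vec o$ into $\vec o\,'$ is the same whatever $\vec X$ is. Applying (1) for $\vec p$ to each term, we get, for all $t$, $s\in S$ and $\vec o\,'$,
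$$\begin{aligned}
\Pr[X_t=s,\ \vec O'=\vec o\,']&=\sum_{\vec o}K(\vec o,\vec o\,')\Pr[X_t=s,\ \vec O=\vec o]\\
&\le\theta_{t,s}\sum_{\vec o}K(\vec o,\vec o\,')\Pr[\vec O=\vec o]
\;=\;\theta_{t,s}\Pr[\vec O'=\vec o\,'].
\end{aligned}\tag{2}$$
This is (1) for $\vec q$. □

### 3.2 Individual Outputs

To bound the belief at one output under $\vec q$, the proof uses several outputs under $\vec p$. This cannot be avoided.

EXAMPLE 2. In the setting of Example 1, take $\vec p=(1/10,1/10)$ and $\vec q=(1,1/10)$. The belief in $s$ after seeing $\perp$ is $1/2$ under $\vec p$ and $10/11$ under $\vec q$, while the threshold is $3/4$. Thus $\perp$ is safe under $\vec p$, yet it is the only unsafe output under $\vec q$. Theorem 1 does not apply, because $\vec p$ fails on the output $s$.

This matters for the caching rule in Lemma 3 of [3]. As stated, that rule skips under $\vec q$ every triple $\langle t,s,\vec o\rangle$ that passed under $\vec p$. If $\perp$ was tested under $\vec p$ in Example 2, the rule wrongly accepts $\vec q$. Inequality (2) gives a valid rule: skip $\langle t,s,\vec o\,'\rangle$ when $\langle t,s,\vec o\rangle$ satisfies (1) under $\vec p$ for *every* $\vec o$ with $K(\vec o,\vec o\,')>0$.

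## 4. SIMULATABLE PRIVACY CHECK

MaskIt's second check decides from its earlier outputs alone. Let $\vec X$ now be a Markov chain, padded with the constants $X_0=$ "start" and $X_{T+1}=$ "end".

**Beliefs.** Consider a prefix $\vec o=(o_1,\dots,o_k)$, and set $o_0=$ "start" and $o_{T+1}=$ "end". Call a time $u$ *known* if $u\in\{0,T+1\}$, or if $1\le u\le k$ and $o_u\ne\perp$. Let $E(\vec o)$ be the event that $X_u=o_u$ at all known times.

For $1\le t\le T$, let $t_1\le t<t_2$ be the nearest known times. The check of [3] computes the numbers
$$b_{t,c}(\vec o)=\Pr[X_t=c\mid X_{t_1}=o_{t_1},\ X_{t_2}=o_{t_2}].$$
The next statement is a standard form of the Markov property, which we verify in Appendix A.

PROPOSITION 1. *If $\vec X$ is a Markov chain and $\Pr[E(\vec o)]>0$, then $b_{t,c}(\vec o)=\Pr[X_t=c\mid E(\vec o)]$ for all $t$ and all $c\in C$.*

**The Check.** Suppose the output so far is $\vec o$, of length $k<T$. A context $c$ is *possible* if $b_{k+1,c}(\vec o)>0$, that is, if the chain can reach it at time $k+1$ from the last released state (or from "start"). The check releases $X_{k+1}$ exactly when
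$$b_{t,s}(\langle\vec o,c\rangle)\le\theta_{t,s}\qquad\text{for all possible } c,\ \text{all } t,\ \text{and all } s\in S. \tag{3}$$

**Privacy.** The following is Theorem 3 of [3].

THEOREM 2. *If $\vec X$ is a Markov chain, then the simulatable check preserves $\delta$-privacy.*

The proof, in Appendix B, is an induction on time. A suppression leaves all beliefs unchanged, and a release leads to beliefs that the check has just approved.

## 5. COMPARATIVE ANALYSIS

**Monotonicity.** Appendix A of [3] first reduces to vectors that differ in one coordinate. It then treats three cases, according to the output at the affected time.

1. If another context is released, it inspects the forward and backward formulas of a hidden Markov model.
2. If the affected context is released, it cancels a common factor.
3. If the output is $\perp$, it splits again on whether the belief grows. If so, it introduces the growth factor and a second output, and proves an auxiliary claim by rearranging ratios of probabilities.

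The third case is, in effect, a two-term instance of the average in (2). Building the second round of masking makes that average explicit and treats all coordinates and outputs together. The reduction, the cases, the hidden Markov model and the auxiliary claim are no longer needed. Since (2) contains no division, probabilities that vanish need no separate care.

**Simulatability.** Here the gain is more modest. Appendix B of [3] is short, but it rests on Proposition 3 of that paper, whose proof is left to the technical report [4]. We use the same two ingredients, simulatability and the Markov property. Our induction establishes what the adversary knows and the privacy bound together, so nothing is deferred.

## 6. RELATED WORK

The model, both checks, and both theorems for Markov chains are due to Götz, Nath, and Gehrke [3]. Their proof is the only earlier proof of the monotonicity theorem that we know. Our comparison is with the conference version; we have not examined the proofs in the technical report [4] or in Götz's dissertation [2].

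The ideas in our proof are well established. Obtaining one observation by randomly processing another is garbling in the sense of Blackwell [1]. Obtaining a worse erasure channel by erasing again is standard in coding theory [9], and we use it with erasure probabilities that depend on the symbol. Kifer and Lin [6] take closure under post-processing as an axiom of privacy. Saeidian et al. [10] study post-processing for pointwise maximal leakage, which compares posterior and prior beliefs by their ratio. Inequality (2) is the usual post-processing calculation, written for Definition 1.

The idea that a refusal reveals nothing if the adversary can predict it comes from the simulatable auditing of Kenthapadi, Mishra, and Nissim [5]. It already underlies the second check in [3].

More recently, Maßny et al. [7, 8] have studied independent, value-dependent suppression for binary Markov chains. They bound likelihood ratios for one protected sample and investigate the best attainable utility.

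## 7. CONCLUSIONS

Raising the suppression probabilities of MaskIt's probabilistic check is the same as masking its output again. Monotonicity follows by adding up the privacy inequalities with nonnegative weights. The argument makes no use of the way contexts are correlated, so pruning by monotonicity remains valid for user models with longer memory than a Markov chain.

# APPENDIX

## A. CONDITIONING A MARKOV CHAIN

PROOF OF PROPOSITION 1. The weight of a path is the product of its transition probabilities. Cut each path in $E(\vec o)$ at times $t_1$ and $t_2$, where its values are fixed. The other constraints of $E(\vec o)$ concern only the two outer pieces, and the condition $X_t=c$ concerns only the middle piece. Summing over the three pieces separately gives
$$\Pr[X_t=c,\ E(\vec o)]=\alpha\, m_c\,\beta .$$
Here $m_c$ is the total weight of the middle pieces from $o_{t_1}$ to $o_{t_2}$ that visit $c$ at time $t$. The factors $\alpha$ and $\beta$ do not depend on $c$, and they are positive because $\Pr[E(\vec o)]>0$. Hence
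$$\Pr[X_t=c\mid E(\vec o)]=m_c\Big/\sum_{c'}m_{c'} .$$
Dropping all constraints except those at $t_1$ and $t_2$ changes only $\alpha$ and $\beta$, so $b_{t,c}(\vec o)$ equals the same ratio. □

## B. PRIVACY OF THE SIMULATABLE CHECK

PROOF OF THEOREM 2. We show by induction on $k$ that every output prefix $\vec o$ of length $k$ and positive probability has two properties:

(i) the event $(O_1,\dots,O_k)=\vec o$ equals $E(\vec o)$;

(ii) $\Pr[X_t=s\mid E(\vec o)]\le\theta_{t,s}$ for all $t\in\{1,\dots,T\}$ and $s\in S$.

For $k=0$ both events in (i) are certain, and (ii) holds because $\delta\ge0$. Now suppose $k<T$ and that (i) and (ii) hold for $\vec o$. The next decision is determined by $\vec o$.

*The check suppresses.* The only extension is $\langle\vec o,\perp\rangle$. Neither event in (i) changes, so both properties persist.

*The check releases.* The extension $\langle\vec o,c\rangle$ occurs exactly on the event
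$$E(\vec o)\cap\{X_{k+1}=c\}=E(\langle\vec o,c\rangle),$$
which gives (i). If this event has positive probability, then $c$ is possible by Proposition 1. So (3) holds for this $c$, and Proposition 1 applied to $\langle\vec o,c\rangle$ turns (3) into (ii).

For $k=T$, properties (i) and (ii) give Definition 1. □
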